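# When Do Conditioning and Projection Give the Same Prior Across Linear Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on a full linear model can be passed to a submodel by conditioning or by Kullback–Leibler projection, and the resulting Bayes factors generally differ. For three or more predictors, we find all continuous prior densities for which the two routes agree on every homogeneous linear hypothesis. No conjugacy, symmetry or moment condition is assumed. Jeffreys conditioning agrees with projection exactly for an explicit family in which the population $R^2$ is beta distributed and independent of the total variance. Among mixtures of $g$-priors, agreement on a single intermediate submodel forces $g$ to be distributed as $n/\chi^2_\nu$. This recovers the Zellner–Siow prior, including its scale, up to the degrees of freedom. If the projection holds the variance fixed, Zellner's $g$-prior is recovered instead. Usual conditioning cannot agree with the full projection on all hypotheses. The main classification fails for two predictors.

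**Key words and phrases:** Bayes factor, characterization, compatible prior, Jeffreys conditioning, Kullback–Leibler projection, X-ray transform, Zellner–Siow prior.

## 1. Introduction

Bayesian comparison of many regression models needs a prior for each of them, and an economical way to obtain these is to derive them from one prior on the full model. Two ideas have been pursued. The first is to condition on the constraint that defines the submodel. Dawid and Lauritzen (2001) gave an invariant version, Jeffreys conditioning; see also Roverato and Consonni (2004). The second is to move each parameter value to its nearest point in the submodel in the Kullback–Leibler sense (McCulloch and Rossi, 1992; see also Goutis and Robert, 1998).

Consonni and Veronese (2008), henceforth CV, examined these procedures in the normal linear model. Starting from a $g$-prior (Zellner, 1986), they found that conditioning and a conjugate approximation to projection can favor quite different models. They ended by proposing that the procedures be applied to mixtures of $g$-priors.

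We turn their comparison around and ask which priors on the full model make the choice of procedure immaterial. Conditioning uses only the values of the density on the submodel, whereas projection gathers mass from the whole parameter space, so it is not obvious that any prior has this property. We answer the question for each pairing of the two conditionings and the two projections considered by CV.

The closest result we know is that of Geiger and Heckerman (2002), who characterize normal and Wishart priors by parameter independence. Independence equates a marginal distribution with all the corresponding conditionals, while our requirement involves one conditional for each hypothesis. For isotropic distributions, characterizations of the normal and multivariate beta laws go back to Kelker (1970) and Ruben and Miles (1980). The stability of beta densities under projection is also classical (see Kabluchko, Thäle and Zaporozhets, 2020, Section 3), and it underlies the easy direction of our main result. Our contribution is the converse, without isotropy. Its proof uses a form of John's (1938) consistency conditions for line integrals, together with a theorem of Lau and Rao (1982).

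Some of the priors that emerge are already in use. Beta priors on $R^2$ appear in the `rstanarm` package (Gabry and Goodrich) and in Zhang et al. (2022). Bayarri and García-Donato (2008) obtain the prior of Zellner and Siow (1980) from a divergence, after choosing a functional form and an effective sample size. Here both the form and the scale are consequences.

Section 2 describes the procedures and reduces their agreement to an integral equation. Section 3 states the classification, and Section 4 treats mixtures of $g$-priors and the information paradox. Section 5 gives two examples showing that the hypotheses of the main result are needed, and Section 6 contains some closing remarks. The longer proofs are collected in the Appendix.

## 2. Priors for Submodels

Consider the full model
$$
\mathcal M:\quad y=\alpha\mathbf 1+X\beta+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,\sigma^2I),
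$$
where $X$ is $n\times p$, has rank $p$ and has centered columns. Thus $p$ does not count the intercept. Put
$$
b=(X^TX/n)^{1/2}\beta,\qquad \tau=\sigma^2+|b|^2 .
$$
Then $\tau$ is the total variance and $|b|^2/\tau$ is the population $R^2$.

A linear subspace $L\subset\mathbb R^p$ of dimension $k$ and codimension $d=p-k$ defines the submodel $\mathcal M_L$ in which $b\in L$. The null model is $L=\{0\}$. We write $P_L$ for the orthogonal projection onto $L$.

Unless stated otherwise, a *prior* is a continuous function $\pi(\alpha,b,\sigma^2)\ge0$, not identically zero, regarded as a density with respect to $d\alpha\,db\,d\sigma^2$. It may be improper.

### 2.1 A Preliminary Example

Take $p=1$, ignore the intercept, and consider the null model. Jeffreys conditioning assigns to its variance a density proportional to $\sigma\pi(0,\sigma^2)$. Projection assigns to it the law of $\sigma^2+b^2$.

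Suppose that $b\mid\sigma^2\sim\mathrm N(0,g\sigma^2/n)$ and that $\sigma^2$ has a proper prior. The first procedure returns that prior, and the second returns a stochastically larger one. No choice of hyperparameters reconciles them.

Suppose instead that $b\sim\mathrm N(0,s)$ and $\sigma^2\sim s\chi^2_\nu$ independently. Now both procedures return $s\chi^2_{\nu+1}$. The extra degree of freedom comes from the factor $\sigma$ in one case and from the summand $b^2$ in the other.

### 2.2 Conditioning and Projection

We use the following procedures from Sections 3 and 4.1 of CV.

*Usual conditioning* (UC). The prior under $\mathcal M_L$ is proportional to the restriction of $\pi$ to $b\in L$.

*Jeffreys conditioning* (JC). The restriction is multiplied by the ratio of the Jeffreys densities of $\mathcal M_L$ and $\mathcal M$. These are proportional to $\sigma^{-(k+3)}$ and $\sigma^{-(p+3)}$, so the prior is proportional to $\sigma^d\pi$ on $b\in L$.

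*Kullback–Leibler projection* (KL). The prior is the image of $\pi$ under
$$
(\alpha,b,\sigma^2)\mapsto(\alpha,\;P_Lb,\;\sigma^2+|b-P_Lb|^2).
$$
We use the exact image, with no conjugate approximation. This map preserves $\tau$.

*Fixed-variance projection* (FV). The divergence is minimized over the mean only, which gives the image of $\pi$ under $(\alpha,b,\sigma^2)\mapsto(\alpha,P_Lb,\sigma^2)$.

When an improper prior is projected, we always require its projection on the null model to be finite on compact subsets of $\mathbb R\times(0,\infty)$.

### 2.3 Concordance

Fix one conditioning and one projection. We call $\pi$ *concordant at $L$* if the projected prior is a positive finite multiple of the conditioned density. We call it *concordant* if this holds at every hyperplane through the origin, that is, for every hypothesis consisting of one homogeneous linear constraint on $\beta$.

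When both derived priors are proper, concordance at $L$ is equivalent to equality of the two Bayes factors for almost all data. Indeed, the marginal likelihood is a Laplace transform in the sufficient statistic of $\mathcal M_L$, whose range has nonempty interior, and so it determines the prior.

Three of the four pairs lead to a single equation. Introduce coordinates $(\alpha,t,x)$, with $x$ in a domain $D$, and a weight $w$ as follows.

| Pair | $t$ | $x$ | $D$ | $w(x)$ |
|---|---|---|---|---|
| (JC, KL) | $\tau$ | $b/\sqrt\tau$ | open unit ball | $(1-x^Tx)^{1/2}$ |
| (JC, FV) | $\sigma^2$ | $b/\sigma$ | $\mathbb R^p$ | $1$ |
| (UC, FV) | $\sigma^2$ | $b$ | $\mathbb R^p$ | $1$ |

We call the first row the *ball case* and the other two the *flat case*. Let $\Phi(\alpha,t,x)$ be the prior density in the new coordinates, extended by zero outside $D$.

In each row, the projection replaces $x$ by $P_Lx$ and the conditioned density is $w^d\Phi$. For instance, in the first row $\Phi=t^{p/2}\pi$, the Jacobian on the submodel is $t^{k/2}$, and $\sigma^d=t^{d/2}w^d$. Concordance at $L$ therefore means that, for some $c_L\in(0,\infty)$,
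$$
\int_{L^\perp}\Phi(\alpha,t,x+z)\,dz=c_L\,w(x)^d\,\Phi(\alpha,t,x)
\tag{1}
$$
for almost all $(\alpha,t)$ and $x\in L$. The dependence of $c_L$ on $L$ is unknown, and this is the main difficulty in solving (1).

For $\nu>0$ put
$$
c_{\nu,d}=\int_{z\in\mathbb R^d,\,|z|<1}(1-|z|^2)^{\nu/2-1}dz .
$$
As a function of $\nu$, this decreases continuously and strictly from $\infty$ to $0$.

## 3. Concordant Priors

### 3.1 Jeffreys Conditioning and Kullback–Leibler Projection

Our main result is the following.

**Proposition 1.** *Let $p\ge3$. A prior is (JC, KL)-concordant if and only if*
$$
\pi(\alpha,b,\sigma^2)=\sigma^{\nu-2}\{h(\alpha,\tau)+m(\alpha,\tau)\cdot b\},\qquad\tau=\sigma^2+|b|^2,
\tag{2}
$$
*where $\nu>0$ is a constant and $h$ and $m$ are continuous functions, with values in $\mathbb R$ and $\mathbb R^p$, satisfying $\sqrt\tau\,|m|\le h$.*

*Such a prior is concordant at every $L$. Its projection on $\mathcal M_L$ is $c_{\nu,d}$ times the right-hand side of (2), with $b\in L$ and with $\nu$ replaced by $\nu+d$.*

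The proof is given in the Appendix.

Under a proper prior of the form (2), the population $R^2$ has the $\mathrm{Beta}(p/2,\nu/2)$ distribution and is independent of $(\alpha,\tau)$. Beliefs about the mean and the total variance of the response are unrestricted. Beliefs about the direction of $b$ can enter only through a linear tilt.

Taking $m=0$ and $h=h_0(\alpha)e^{-\tau/(2s)}$ extends the second prior of Section 2.1 to any $p$. No normal inverted gamma prior has the form (2), because at fixed $\tau$ such a density vanishes faster than any power of $\sigma$ as $\sigma\to0$.

### 3.2 The Remaining Pairs

**Proposition 2.** *Let $p\ge3$.*

*(i) A prior is (JC, FV)-concordant if and only if*
$$
\pi=h_+(\alpha,\sigma^2)\,\mathrm N(b;\sigma\mu,\gamma\sigma^2I)+h_-(\alpha,\sigma^2)\,\mathrm N(b;-\sigma\mu,\gamma\sigma^2I)
$$
*for constants $\gamma>0$ and $\mu\in\mathbb R^p$ and continuous functions $h_\pm\ge0$.*

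*(ii) A prior is (UC, FV)-concordant if and only if it has the same form with the normal densities replaced by $\mathrm N(b;\pm\mu,\gamma I)$.*

*(iii) No prior is (UC, KL)-concordant.*

This is also proved in the Appendix.

In (i), each component gives $\beta$ the variance matrix $g\sigma^2(X^TX)^{-1}$ with $g=n\gamma$. Thus normality and Zellner's covariance structure are both forced, and $\mu=0$ gives the usual $g$-prior.

### 3.3 Centering

CV recall Morris's (1987) recommendation that a testing prior be centered at the null hypothesis. Concordance imposes a center of its own. Hypotheses of the form $b\in b_0+L$ are handled by translating $b$, so we can speak of concordance about any point $b_0$.

**Proposition 3.** *For $p\ge3$, no proper prior is (JC, KL)-concordant about two different points.*

*Proof.* Let the points be $0$ and $b_0$, and apply Proposition 1 at each. A hyperplane containing both has only one constant $c_L=c_{\nu,1}$, so the two values of $\nu$ coincide.

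Fix $\alpha$. Put $\tau'=\sigma^2+|b-b_0|^2$, and let $b'$ be the component of $b$ orthogonal to $b_0$. Then $(\tau,\tau',b')$ are affine coordinates on the convex set $\{(b,\tau):\tau>|b|^2\}$. The function $\pi/\sigma^{\nu-2}$ is affine in $(\tau',b')$ for fixed $\tau$, and affine in $(\tau,b')$ for fixed $\tau'$. All its third distributional derivatives therefore vanish, and it is a polynomial in $(b,\sigma^2)$.

A nonzero polynomial in $b$ is not integrable. Hence $\int\pi\,db\,d\sigma^2=\infty$ on the nonempty open set of $\alpha$ for which $\pi(\alpha,\cdot,\cdot)\not\equiv0$. ∎

## 4. Mixtures of $g$-Priors

### 4.1 The Mixing Distribution

Following Liang et al. (2008), let the prior density of $(\alpha,\beta,\sigma^2)$ be
$$
\sigma^{-2}\int\mathrm N\{\beta;0,g\sigma^2(X^TX)^{-1}\}\,G(dg),
\tag{3}
$$
where $G$ is any probability measure on $(0,\infty)$. This density is continuous for $\beta\ne0$, and we allow it to be infinite at $\beta=0$.

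Within this class one submodel is enough, so the next result applies directly to variable selection. We write $\mathrm{IGa}(\nu/2,n/2)$ for the law of $n/\chi^2_\nu$.

**Proposition 4.** *Let $p\ge2$ and fix one subspace $L$ with $1\le k\le p-1$.*

*(i) The prior (3) is (JC, KL)-concordant at $L$ if and only if $G=\mathrm{IGa}(\nu/2,n/2)$ for some $\nu>0$. In that case, its projection on any submodel of any dimension $j$ is exactly (3), with the design matrix of that submodel and with*
$$
g\sim\mathrm{IGa}\{(\nu+p-j)/2,\;n/2\}.
\tag{4}
$$

*(ii) It is (JC, FV)-concordant at $L$ if and only if $G$ is a point mass.*

*Proof.* Put $\delta=b/\sigma$. The prior is the product of $d\alpha\,d\sigma^2/\sigma^2$ and the law of $\delta$. The characteristic function of $\delta$ is $\int e^{-g|\xi|^2/(2n)}G(dg)$, which determines $G$.

For (i), note that $\tau=\sigma^2(1+|\delta|^2)$. Hence $\Phi=f(x)/t$, where $f$ is the radial probability density of $x=\delta/(1+|\delta|^2)^{1/2}$. By Lemma A.1 in the Appendix, (1) holds exactly when $f\propto w^{\nu-2}$ for some $\nu>0$.

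This says that $|x|^2\sim\mathrm{Beta}(p/2,\nu/2)$. Equivalently, $\delta$ is a standard normal vector divided by the square root of an independent $\chi^2_\nu$ variable, which means $g\sim n/\chi^2_\nu$. The projection of $f$ on a $j$-dimensional subspace is the probability density proportional to $w^{\nu+p-j-2}$. Reversing the change of variables gives (4).

For (ii), $\Phi=f(x)/t$ with $f$ the density of $\delta$. Lemma A.1 shows that (1) holds exactly when $f$ is normal. ∎

The case $\nu=1$ of (i) is the Zellner–Siow prior. Its scale $n$, usually justified by a unit-information argument, is the only one for which the two procedures agree. Rescaled Cauchy priors, the hyper-$g$ priors of Liang et al. (2008) and the robust prior of Bayarri et al. (2012) fail to be concordant at every intermediate submodel.

Formula (4) supplies compatible mixtures of the kind CV asked for: each deleted predictor adds one degree of freedom. Since projection is linear in $\pi$, an arbitrary constant multiplying (3) passes to all submodels and cancels from the Bayes factors.

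### 4.2 Information Paradox

CV showed that their conjugate approximation to the KL prior, with a prior mean not depending on the data, leaves the Bayes factor against the null model bounded as the fit becomes perfect. For the concordant mixtures, one condition settles this issue for all submodels at once.

**Proposition 5.** *Use the priors (3)–(4), and let $\mathcal M_L$ have $1\le k\le p$ and sample coefficient of determination $R_L^2$. Its Bayes factor against the null model tends to infinity as $R_L^2\uparrow1$ if and only if $\nu\le n-p-1$.*

*Proof.* By the standard $g$-prior formula (Liang et al., 2008), the Bayes factor is
$$
E\big[(1+g)^{(n-1-k)/2}\{1+g(1-R_L^2)\}^{-(n-1)/2}\big],
$$
with $g$ as in (4) for $j=k$. By monotone convergence its limit is $E(1+g)^{(n-1-k)/2}$. This is infinite exactly when $n-1-k\ge\nu+p-k$. ∎

In particular, $\nu=1$ avoids the paradox whenever the full model has a residual degree of freedom.

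## 5. Examples

Both examples concern the pair (JC, KL). We take $\Phi=h_0(\alpha,t)f(x)$, with $h_0$ a positive continuous probability density, so that (1) becomes an equation for $f$.

### 5.1 Two Predictors

Proposition 1 is false for $p=2$. Identify $D$ with the complex unit disk. Let $T_1,T_2,\ldots$ be independent, with density proportional to $(1-s^2)^{\nu/2-1}$ on $(-1,1)$. Starting from $Z_0=x\ne0$, put
$$
Z_{j+1}=Z_j+i\,\frac{Z_j}{|Z_j|}\,w(Z_j)\,T_{j+1}.
$$
Each step moves along the chord whose midpoint is the current position. The sequence is a bounded martingale, and $w(Z_j)^2=w(x)^2\prod_{l\le j}(1-T_l^2)$. It therefore converges to a point $Z_\infty$ of the unit circle, with
$$
E|Z_\infty-Z_j|^2=w(x)^2\{E(1-T_1^2)\}^j.
\tag{5}
$$

Define $q(x)=E\operatorname{Re}Z_\infty^3$ for $x\neq0$, and $q(0)=0$. Then $|q|\le1$, and the Markov property gives $q(x)=Eq(Z_1)$ for $x\ne0$. By (5), $q$ is a uniform limit of continuous functions on $D\setminus\{0\}$.

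Rotation and reflection symmetry give $q(re^{i\vartheta})=Q(r)\cos3\vartheta$. The case $j=0$ of (5) shows that $Q(r)\to1$ as $r\to1$. As $r\to0$, bounded convergence gives
$$
Q(r)=Eq\{r+iw(r)T_1\}\to Eq(iT_1)=0.
$$
So $q$ is continuous on the whole disk and is not affine.

The identity $q(x)=Eq(Z_1)$ says that $f=w^{\nu-2}(1+q)$ satisfies (1) on every line through the origin, with $c_L=c_{\nu,1}$. After normalization we obtain a proper concordant prior that is not of the form (2).

### 5.2 Finitely Many Submodels

Without a restriction such as (3), no finite list of hypotheses suffices. Given proper subspaces $L_1,\ldots,L_N$, choose unit vectors $u_j\perp L_j$. Let $\zeta\ne0$ be smooth, with compact support in $D\setminus\bigcup_jL_j$, and put
$$
f=w^{\nu-2}+\epsilon\,\partial_{u_1}\cdots\partial_{u_N}\zeta .
$$
The perturbation is nonzero, vanishes on every $L_j$, and has zero projection on every $L_j$. For small $\epsilon>0$, the function $f$ is positive and gives a prior concordant at $L_1,\ldots,L_N$. It is not analytic in $x$, so it is not of the form (2).

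## 6. Discussion

The disagreement between conditioning and projection can be removed by the choice of the full-model prior, and the priors that remove it form explicit families. Among mixtures of $g$-priors, the answer depends on what happens to the signal of a deleted predictor. If the signal is discarded, Jeffreys conditioning agrees with projection only for Zellner's prior. If it is absorbed into the error variance, they agree only for the Zellner–Siow prior and its Student relatives.

Concordance has a cost. Under a proper prior of the form (2), the expected population $R^2$ of a $k$-dimensional submodel is $k/(p+\nu)$. When $p$ is large, small submodels therefore receive priors concentrated near the null. An analyst who expects a few strong effects among many candidates may not want this, and must then make a real choice between the procedures.

We have not classified the solutions for $p=2$, and the results concern normal errors only.

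## Appendix

We use the theorem of Lau and Rao (1982) in the following form. Let $q\ge0$ be continuous and not identically zero on $[0,\infty)$, and let $\Lambda$ be a $\sigma$-finite absolutely continuous measure on $(0,\infty)$. If $q(t)=\int q(t+s)\Lambda(ds)$ for almost all $t\geq0$, then $q(t)=Ce^{-\lambda t}$ for a real $\lambda$ with $\int e^{-\lambda s}\Lambda(ds)=1$.

**Lemma A.1.** *Let $c>0$ and $d\ge1$, and let $z$ range over $\mathbb R^d$.*

*(a) A continuous $q\ge0$ on $(0,t_0)$ satisfies $\int_{|z|<1}q\{t(1-|z|^2)\}\,dz=cq(t)$ almost everywhere if and only if it is a multiple of $t^{\nu/2-1}$, where $c_{\nu,d}=c$.*

*(b) A continuous $q\ge0$ on $(t_0,\infty)$ satisfies $\int q(t+|z|^2)\,dz=cq(t)$ almost everywhere if and only if it is a multiple of $e^{-t/(2\gamma)}$, where $\int e^{-|z|^2/(2\gamma)}dz=c$.*

*Proof.* Sufficiency is immediate. For necessity, apply the Lau–Rao theorem to $s\mapsto q(t_1e^{-s})$ in (a) and to $s\mapsto q(t_1+s)$ in (b). Here $c\Lambda$ is the image of Lebesgue measure under $-\log(1-|z|^2)$ and $|z|^2$, respectively. Then let $t_1\to t_0$. ∎

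These two equations are (1) for radial functions, written as $q(w^2)$ in the ball case and as $q(|x|^2)$ in the flat case.

From now on, $P_u=I-uu^T/|u|^2$ denotes projection onto $u^\perp$. For Borel $\Psi\ge0$,
$$
\int_{\mathbb R^p}\frac1{|u|}\int_{u^\perp}\Psi(x,u)\,dx\,du=\int_{\mathbb R^p}\frac1{|x|}\int_{x^\perp}\Psi(x,u)\,du\,dx.
\tag{6}
$$
Indeed, by the coarea formula both sides equal the surface integral of $\Psi/(|x|^2+|u|^2)^{1/2}$ over $\{x\cdot u=0\}$. Also, if $U$ is uniform on the unit sphere, polar coordinates give
$$
E\int_{U^\perp}\Psi(x)\,dx=C_p\int_{\mathbb R^p}\frac{\Psi(x)}{|x|}\,dx
\tag{7}
$$
for a constant $C_p>0$.

The next lemma controls the unknown constants in (1). Subscripts on $\varphi$ denote directional derivatives.

**Lemma A.2.** *Let $p\ge3$. Let $f$ be a probability density on $\mathbb R^p$ with all moments finite and with characteristic function $\varphi$. Let $F$ be Borel and bounded near $0$, with $0\le F\le Cf$. Suppose that for every unit vector $u$ there is $K(u)\in(0,\infty)$ such that*
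$$
F(x)=K(u)\int f(x+su)\,ds\quad\text{for almost all }x\in u^\perp.
\tag{8}
$$
*Then there are $K_0>0$, $\kappa\in\mathbb R$ and a unit vector $e$ such that*
$$
K(u)=K_0\exp\{-\kappa(u\cdot e)^2\}\quad\text{for almost all unit }u.
\tag{9}
$$
*Moreover, for all $s>0$ and all orthonormal triples $(\theta,a,u)$,*
$$
s\,\varphi_{au}(s\theta)=2\kappa\,(u\cdot e)\{(a\cdot e)\varphi_\theta(s\theta)-(\theta\cdot e)\varphi_a(s\theta)\}.
\tag{10}
$$

*Proof. Step 1: a family of gradient fields.* Integrating (8) gives $K(u)=\int_{u^\perp}F$. Extend $K$ to $u\ne0$ by $K(u)=|u|^{-1}\int_{u^\perp}F$. Since $F(x)/|x|$ is integrable, (6) shows that $K$ is locally integrable.

Let $Z$ have density $f$, and let $\psi$ be continuous with polynomial growth. By (8),
$$
V(u):=\frac1{|u|}\int_{u^\perp}x\,\psi(x)F(x)\,dx=K(u)\,E\{P_uZ\,\psi(P_uZ)\}.
$$
For a test function $\zeta$ on $\mathbb R^p\setminus\{0\}$, the divergence theorem gives
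$$
\frac{x}{|x|}\int_{x^\perp}\zeta\,du=-\int_{u\cdot x>0}\nabla\zeta\,du.
$$
Combining this with (6), we see that $V$ is the distributional gradient of $u\mapsto\int_{u\cdot x>0}\psi F\,dx$.

Put $\Sigma=EZZ^T$, which is positive definite. Take $\psi(x)=\xi\cdot x$ and then $\psi(x)=ie^{i\xi\cdot x}$. We conclude that $KA$ is a gradient for each of the smooth fields
$$
A(u)=P_u\Sigma P_u\xi,\qquad A(u)=P_u\nabla\varphi(P_u\xi),\qquad \xi\in\mathbb R^p.
\tag{11}
$$
Consequently, in the sense of distributions,
$$
A_j\,\partial_iK-A_i\,\partial_jK=K(\partial_jA_i-\partial_iA_j).
\tag{12}
$$

*Step 2: regularity of $K$.* The matrix $P_u\Sigma P_u$ is invertible on $u^\perp$. Hence any local smooth unit field $a(u)\perp u$ is a combination, with smooth coefficients, of fields of the first type in (11). Forming the same combination of the equations (12) and contracting with $a$, we find that $\nabla K-(a\cdot\nabla K)a$ is $K$ times a smooth field.

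Since $p\ge3$, we can use two orthogonal choices of $a$. This gives $\nabla K=K\ell$ locally, with $\ell$ smooth. By induction $K$ has locally integrable derivatives of all orders, so it agrees almost everywhere with a smooth function.

Along any curve this function solves a homogeneous linear differential equation. If it vanished at one point it would vanish everywhere, so it is positive. For the rest of the proof we use this version, and $\ell=\nabla\log K$.

*Step 3: the pointwise equation.* Let $(\theta,a,u)$ be orthonormal, and take the second field in (11) with $\xi=s\theta$. For $v\perp u$ we have $\partial_vP_u=-(vu^T+uv^T)$. It follows that, at $u$,
$$
\theta\cdot\partial_aA=0,\qquad a\cdot\partial_\theta A=-s\,\varphi_{au}(s\theta).
$$
The symmetry $\theta\cdot\partial_a(KA)=a\cdot\partial_\theta(KA)$ now reads
$$
s\,\varphi_{au}(s\theta)=(\ell\cdot\theta)\,\varphi_a(s\theta)-(\ell\cdot a)\,\varphi_\theta(s\theta),
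\tag{13}
$$
where $\ell=\ell(u)$. The same calculation for the first field gives
$$
a^T\Sigma u=(\ell\cdot\theta)\,a^T\Sigma\theta-(\ell\cdot a)\,\theta^T\Sigma\theta.
\tag{14}
$$

*Step 4: solving (14).* Let $e_1,\ldots,e_p$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1,\ldots,\lambda_p$. For distinct $i,j,l$, take $\theta=e_l$, let $u$ move along the quarter circle from $e_i$ to $e_j$, and let $a$ be its unit tangent. Then (14) gives $\ell\cdot a=-a^T\Sigma u/\lambda_l$. Integrating,
$$
\log K(e_j)-\log K(e_i)=\frac{\lambda_i-\lambda_j}{2\lambda_l}.
\tag{15}
$$
Summing cyclically over $i,j,l$ and clearing denominators yields
$$
(\lambda_i-\lambda_j)(\lambda_j-\lambda_l)(\lambda_l-\lambda_i)=0.
$$
Moreover, if $\lambda_i\ne\lambda_j$, then (15) forces all the remaining eigenvalues to be equal. So at least $p-1$ eigenvalues coincide, and we can write $\Sigma=\lambda(I+2\kappa ee^T)$.

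For this $\Sigma$, substitution shows that $\ell=-2\kappa(u\cdot e)e$ solves (14). The component of a solution orthogonal to $u$ is unique. To see this, suppose two such components differ by $v\ne0$, and take $a=v/|v|$ and $\theta\perp a,u$. Then (14) gives $|v|\,\theta^T\Sigma\theta=0$, which is impossible.

Integrating $\ell$ on the sphere proves (9), and substituting it in (13) proves (10). ∎

**Lemma A.3.** *Let $p\ge3$, and let $f$ be a continuous probability density on $D$. Suppose that for every unit vector $u$ there is $c(u)\in(0,\infty)$ with*
$$
\int f(x+su)\,ds=c(u)\,w(x)f(x)\quad\text{for almost all }x\in u^\perp\cap D.
\tag{16}
$$

*(a) In the ball case, $f=w^{\nu-2}(h+m\cdot x)$ for constants $\nu>0$, $h$ and $m$, and $c(u)=c_{\nu,1}$ for all $u$.*

*(b) In the flat case, $f$ is a mixture of $\mathrm N(\mu,\gamma I)$ and $\mathrm N(-\mu,\gamma I)$ for some $\mu$ and $\gamma>0$, and*
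$$
c(u)=e^{(u\cdot\mu)^2/(2\gamma)}\int e^{-s^2/(2\gamma)}ds.
$$

*Proof. Step 1: moments.* In the ball case all moments of $f$ are finite. In the flat case, $1/c(u)=\int_{u^\perp}f$ is positive, and it is lower semicontinuous by Fatou's lemma. Hence $c$ is bounded.

Let $Z\sim f$ be independent of $U$, and let $\theta$ be any unit vector. By (16) and (7),
$$
\Pr(|Z|>2r)\Pr(|P_U\theta|>1/2)\le\Pr(|P_UZ|>r)\le\frac Cr\Pr(|Z|>r).
$$
Iterating at $r=2^j$ shows that the tail of $|Z|$ decays faster than any power.

In both cases Lemma A.2 therefore applies, with $F=wf$ and $K=1/c$.

*Step 2: the case $\kappa=0$.* By (10), $\varphi_{au}(s\theta)=0$ for all orthonormal triples. We follow the classical proof that a totally umbilical surface is spherical.

Fix $s>0$ and put $H(\xi)=|\xi|\varphi(s\xi/|\xi|)$. At a unit vector $\theta$, the Hessian of $H$ annihilates $\theta$. Also $H_{au}(\theta)=s^2\varphi_{au}(s\theta)=0$ for orthonormal $a,u\perp\theta$. The Hessian is therefore $\omega(\theta)P_\theta$ for a smooth scalar function $\omega$.

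On the sphere this says $d(\nabla H)=\omega\,d\theta$. Differentiating again gives $(\partial_a\omega)u-(\partial_u\omega)a=0$, so $\omega$ is constant. Hence $\nabla H(\theta)=\omega\theta+v$ for a constant vector $v$, and Euler's identity gives $\varphi(s\theta)=\omega+v\cdot\theta$. Thus $\varphi$ is affine on every sphere centered at $0$.

With $dR$ the Haar probability on the orthogonal group, define
$$
\Pi f(x)=\int(1+p\operatorname{tr}R)\,f(Rx)\,dR.
$$
On each such sphere, $\Pi$ is the projection onto spherical harmonics of degrees $0$ and $1$. It commutes with the Fourier transform. Since $\Pi\varphi=\varphi$, we get $\Pi f=f$, that is,
$$
f(x)=f_0(|x|)+x\cdot f_1(|x|),\qquad x\ne0.
$$
Here $f_0$ and $f_1$ are continuous, and $r|f_1(r)|\le f_0(r)$ because $f\ge0$.

The odd part does not contribute to $1/c(u)=\int_{u^\perp}wf$, so $c$ is constant. Separate (16) into its even and odd parts in $x$, and use two linearly independent values of $u$. We find that $f_0$ and every coordinate $f_{1j}$ satisfy the radial equation of Lemma A.1, with $d=1$ and the same $c$. The bound on $f_1$ ensures absolute convergence.

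On $r>\epsilon$, both $f_0$ and $f_0+\epsilon f_{1j}$ are nonnegative solutions. Lemma A.1 makes them multiples of $w^{\nu-2}$ in the ball case and of $e^{-r^2/(2\gamma)}$ in the flat case. Letting $\epsilon\downarrow0$, we conclude that $f$ is this function times an affine function. In the flat case, nonnegativity makes the affine factor constant.

*Step 3: the case $\kappa\ne0$.* The left side of (10) is symmetric in $a$ and $u$, so
$$
(\theta\cdot e)\{(u\cdot e)\varphi_a(s\theta)-(a\cdot e)\varphi_u(s\theta)\}=0.
$$
For $0<|\theta\cdot e|<1$, choose $u$ parallel to $P_\theta e$. Then $\varphi_a(s\theta)=0$ for every $a\perp\theta,e$. The spheres on which $|\xi|$ and $e\cdot\xi$ are constant are connected, because $p\ge3$. So $\varphi$ is constant on them, and $f(x)$ depends only on $|x|$ and $e\cdot x$.

Now use (16) for one $u\perp e$, and apply Lemma A.1 for almost every fixed value of $e\cdot x$. By continuity,
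$$
f(x)=B(e\cdot x)\,w(x)^{\nu-2}\qquad\text{or}\qquad f(x)=B(e\cdot x)\,e^{-|x|^2/(2\gamma)}
$$
in the ball and flat cases respectively, with $B$ continuous.

In the ball case, $B(0)>0$ because $\int_{e^\perp}wf=1/c(e)>0$. For an arbitrary $u$, equation (16) becomes
$$
\int_{-1}^1B\{e\cdot x+s\,w(x)\,e\cdot u\}(1-s^2)^{\nu/2-1}ds=c(u)B(e\cdot x).
$$
Let $x$ tend, through points where this holds, to a unit vector orthogonal to both $u$ and $e$. We obtain $c(u)=c_{\nu,1}$ for all $u$, which contradicts (9). So $\kappa\ne0$ cannot occur in the ball case.

In the flat case, $\varphi(\xi)=e^{-\gamma|\xi|^2/2}\chi(e\cdot\xi)$ with $\chi$ smooth. Substitute this in (10), using a triple in which no vector is orthogonal to $e$. The result is $\chi''=-2\kappa\gamma\chi$. With $\rho^2=2\kappa\gamma$, Fourier inversion gives
$$
B(z)=B_+e^{\rho z/\gamma}+B_-e^{-\rho z/\gamma}.
$$
If $\kappa<0$, then $B$ is a nonzero periodic function with mean zero, which contradicts $B\ge0$. Hence $\rho$ is real and $B_\pm\ge0$. This is the stated mixture, with $\mu=\rho e$.

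The formulas for $c(u)$ follow by direct integration. ∎

**Proof of Proposition 1.** Suppose that $\pi$ is concordant. For a continuous $\eta\ge0$ with compact support in $\mathbb R\times(0,\infty)$, put
$$
f_\eta(x)=\int\eta(\alpha,t)\,\Phi(\alpha,t,x)\,d\alpha\,dt.
$$
This function is continuous on $D$. It is integrable because the projection on the null model is finite on compact sets. By (1) it satisfies (16), with constants $c(u)$ that do not depend on $\eta$.

Lemma A.3(a) places every $f_\eta$ in the space of functions $w^{\nu-2}(h+m\cdot x)$. The value of $\nu$ is the same for all $\eta$, since $c$ determines it. This space is finite dimensional, and so it is closed under pointwise limits.

Letting $\eta$ approach a point mass shows that $\Phi(\alpha,t,\cdot)$ belongs to the space for every $(\alpha,t)$. Its coefficients are continuous, being fixed linear combinations of its values at finitely many points. Returning to $(b,\sigma^2)$ gives (2), and nonnegativity gives $\sqrt\tau|m|\le h$.

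Conversely, assume (2). The projection preserves $(\alpha,\tau)$, so its density at $(\alpha,b,\sigma^2)$, with $b\in L$, is
$$
\int_{z\in L^\perp,\,|z|<\sigma}(\sigma^2-|z|^2)^{\nu/2-1}\{h+m\cdot(b+z)\}\,dz=c_{\nu,d}\,\sigma^{\nu+d-2}(h+m\cdot b).
$$
This is $c_{\nu,d}$ times the JC density. For $L=\{0\}$ it is continuous, so the required local finiteness also holds. ∎

**Proof of Proposition 2.** For (i) and (ii), define $f_\eta$ as above in the appropriate flat coordinates, and apply Lemma A.3(b). The minimum of $c$ determines $\gamma$, and $c$ then determines $\mu$ up to sign. So all the $f_\eta$ lie in the closed cone generated by the same two normal densities. Letting $\eta$ approach a point mass gives the stated forms.

Conversely, the projection of $\mathrm N(\pm\mu,\gamma I)$ on $L$ is a multiple of the restriction of its density to $L$, and the multiple is the same for both signs. This gives (1).

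For (iii), suppose that $\pi$ is (UC, KL)-concordant, and use the ball coordinates. The UC density on a hyperplane is $t^{-1/2}\Phi$. Choose $\eta$ so that $f=f_\eta$ is a probability density, and put $F=f_{\eta/\sqrt t}$. Then (8) holds, and $C^{-1}f\le F\le Cf$ for some $C$. By Lemma A.2, $K$ is bounded almost everywhere by a constant $K_1$.

Let $Z\sim f$ be independent of $U$, and let $r_0\in(0,1]$ be the essential supremum of $|Z|$. For $0<r<r_0$ and any unit vector $\theta$, (7) and (8) give
$$
\begin{aligned}
\frac{C_p}{C}\Pr(|Z|>r)&\le C_p\int_{|x|>r}\frac{F(x)}{|x|}\,dx
=E\big[K(U)\,\mathbf 1\{|P_UZ|>r\}\big]\\
&\le K_1\Pr(|Z|>r)\,\Pr(|P_U\theta|>r/r_0).
\end{aligned}
$$
Divide by $\Pr(|Z|>r)>0$ and let $r\uparrow r_0$. The last probability tends to zero, which is a contradiction. ∎

## References

Bayarri, M. J., Berger, J. O., Forte, A. and García-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Ann. Statist.* **40** 1550–1577.

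Bayarri, M. J. and García-Donato, G. (2008). Generalization of Jeffreys divergence-based priors for Bayesian hypothesis testing. *J. Roy. Statist. Soc. Ser. B* **70** 981–1003.

Consonni, G. and Veronese, P. (2008). Compatibility of prior specifications across linear models. *Statist. Sci.* **23** 332–353. arXiv:1102.2981.

Dawid, A. P. and Lauritzen, S. L. (2001). Compatible prior distributions. In *Bayesian Methods with Applications to Science, Policy and Official Statistics* 109–118. Eurostat, Luxembourg.

Gabry, J. and Goodrich, B. Estimating regularized linear models with rstanarm. Vignette of the R package `rstanarm`.

Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Ann. Statist.* **30** 1412–1440.

Goutis, C. and Robert, C. P. (1998). Model choice in generalised linear models: A Bayesian approach via Kullback–Leibler projections. *Biometrika* **85** 29–37.

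John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* **4** 300–322.

Kabluchko, Z., Thäle, C. and Zaporozhets, D. (2020). Beta polytopes and Poisson polyhedra: $f$-vectors and angles. *Adv. Math.* **374** 107333.

Kelker, D. (1970). Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā Ser. A* **32** 419–430.

Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā Ser. A* **44** 72–90.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* **103** 410–423.

McCulloch, R. E. and Rossi, P. E. (1992). Bayes factors for nonlinear hypotheses and likelihood distributions. *Biometrika* **79** 663–676.

Morris, C. N. (1987). Comment on papers by Casella and Berger and by Berger and Sellke. *J. Amer. Statist. Assoc.* **82** 131–133.

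Roverato, A. and Consonni, G. (2004). Compatible prior distributions for directed acyclic graph models. *J. Roy. Statist. Soc. Ser. B* **66** 47–61.

Ruben, H. and Miles, R. E. (1980). A canonical decomposition of the probability measure of sets of isotropic random points in $\mathbb R^n$. *J. Multivariate Anal.* **10** 1–18.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques* 233–243. North-Holland, Amsterdam.

Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics* 585–603. Valencia Univ. Press.

Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: The R2-D2 shrinkage prior. *J. Amer. Statist. Assoc.* **117** 862–874.
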